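\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\um}{\underline{m}}
\newcommand{\up}{\underline{p}}
\newcommand{\ut}{\underline{t}}

\title{Limits of improvement on the pooled M.L.E. using prior survey in multinomial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multinomial sample of size $n$ is supplemented with a coarser prior survey of size $n^*$. Sheena (2019) expanded the Kullback--Leibler risk of the pooled maximum likelihood estimator (MLE) and found an $n^{-2}$-order penalty for blending the surveys. We ask how much this risk can be lowered, uniformly on a fixed interior ball of parameters, by an estimator that is nowhere worse than the pooled MLE. The table is fixed, the model is unrestricted, and every coarse category has at least two cells. If $n^*/n\to\beta\in(0,\infty)$, the answer has exact order $n^{-5/2}$, unless some coarse category has just two cells and $\beta\le1$, in which case it is $n^{-2-\beta/2+o(1)}$. Thus the pooled MLE is inadmissible for large $n$, although its second-order expansion cannot be improved in this sense. If $n^*/(n\log n)\to\gamma\in(0,\infty)$, the answer is $n^{-5/2+\min(1,\gamma Q_B)/2+o(1)}$ for an explicit constant $Q_B$ of the ball. When $\gamma Q_B>1$, the second-order term can be lowered by an explicit amount.
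\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62C15; Secondary 62F12

\section{Introduction}
A survey with detailed categories is often accompanied by another survey of the same population with coarser ones. The standard way to combine them is to maximize the joint likelihood. Sheena \cite{Sheena1} showed that this has a cost, which appears in the second-order term of the risk. We study whether a better estimator can avoid the cost.

Consider cells $C_{ij}$, $i=1,\ldots,I$, $j=1,\ldots,J_i$, with probabilities $m=(m_{ij})$. Throughout, $I\ge2$ and $J_i\ge2$ are fixed, and $m$ ranges over the whole open simplex $\Theta$ (the full model). The first-stage parameter $m_f=(m_{1\cdot},\ldots,m_{I\cdot})$, the second-stage parameters $p_i=(p_{ij})_j$ and their dimensions are given by
\[
m_{i\cdot}\triangleq\sum_j m_{ij},\qquad p_{ij}\triangleq\frac{m_{ij}}{m_{i\cdot}},\qquad s_i\triangleq J_i-1,\qquad S\triangleq\sum_i s_i,\qquad s_{\min}\triangleq\min_i s_i .
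\]
The present survey $(X_{ij})$ is multinomial with size $n$ and parameter $m$. The prior survey $(X_i^*)$ is independent of it and multinomial with size $n^*$ and parameter $m_f$. Put
\[
N\triangleq n+n^*,\qquad b\triangleq N/n,\qquad X_{i\cdot}\triangleq\sum_jX_{ij},\qquad T_i\triangleq X_{i\cdot}+X_i^*,\qquad t_i\triangleq T_i/N .
\]
The pooled MLE is $\widehat m^p_{ij}\triangleq t_i\widehat p_{ij}$, where $\widehat p_{ij}\triangleq X_{ij}/X_{i\cdot}$.

An estimator $\delta$ is any function of the two surveys with values in the closed simplex. Its loss is $D[\delta:m]\triangleq\sum\delta_{ij}\log(\delta_{ij}/m_{ij})$. As in \cite{Sheena1}, its risk $ED[\delta:m]$ is the expected loss conditional on the event $\Omega$ that all $X_{i\cdot}$ are positive. Theorem 3 of \cite{Sheena1} gives
\begin{equation}\label{sheena}
\begin{aligned}
ED[\widehat m^p:m]&=\frac{I-1}{2N}+\frac{S}{2n}+\frac{M_f-1}{12N^2}+\frac{M-M_f}{12n^2}\\
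&\quad+\frac{n^*}{2n^2N}\sum_i s_i(m_{i\cdot}^{-1}-1)+o(n^{-2}),
\end{aligned}
\end{equation}
with $M\triangleq\sum m_{ij}^{-1}$ and $M_f\triangleq\sum m_{i\cdot}^{-1}$. The sum in the second line is the penalty for blending the surveys.

Define the gain of $\delta$ by
\[
G(\delta,m)\triangleq ED[\widehat m^p:m]-ED[\delta:m],
\]
and call $\delta$ ``safe'' if $G(\delta,m)\ge0$ for all $m\in\Theta$. For a fixed closed ball $B\subset\Theta$ of positive radius, the room for improvement is
\[
\Gamma(B)\triangleq\sup_{\delta\ \mathrm{safe}}\ \inf_{m\in B}G(\delta,m).
\]
The estimator may be tailored to $B$. We use a ball in order to exclude superefficiency at isolated points. Our results involve two functions of the first-stage parameter,
\[
Q(m)\triangleq\sum_i s_i\log\frac{s_i}{Sm_{i\cdot}},\qquad W(m)\triangleq\sum_i\frac{s_i^2}{m_{i\cdot}}-S^2 .
\]
They satisfy $W\ge SQ\ge0$, and they vanish only when $m_{i\cdot}=s_i/S$ for all $i$. With $Q_B\triangleq\min_BQ$, we prove the following as $n\to\infty$.
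\begin{center}
\begin{tabular}{l|l}
Size of the prior survey & $\Gamma(B)$\\ \hline
$n^*/n\to\beta\in(0,\infty)$, $(1+\beta)s_{\min}>2$ & exact order $n^{-5/2}$\\
$n^*/n\to\beta\in(0,1]$, $s_{\min}=1$ & $n^{-2-\beta/2+o(1)}$\\
$n^*/n\to\infty$, $n^*/(n\log n)\to\gamma\in[0,\infty)$ & $n^{-5/2+\min(1,\gamma Q_B)/2+o(1)}$
\end{tabular}
\end{center}

The closest earlier results compare particular estimators or concern the worst-case risk. Sheena \cite{Sheena2} expands the risk of the MLE when $m_f$ is known. For the divergence with its arguments reversed, Hamura \cite{Hamura1} gives conditions under which aggregated data improve the Jeffreys Bayes estimator. For Poisson counts with aggregated data and another loss, he improves on the MLE by shrinkage \cite{Hamura2}. Erol, Sula and Zheng \cite{ESZ} and Erol and Zheng \cite{EZ} study minimax estimation from complete and incomplete samples. To our knowledge, no bound on $\Gamma(B)$ has been given in either direction.

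We borrow several ideas. Bounding an improvement by an excess Bayes risk goes back to Blyth \cite{Blyth}. Our prior is built from the Landau distribution, whose duality with the Poisson and multinomial families is described by Letac \cite{Letac}. Our basic dominating estimator exploits the randomness of an ancillary sample size, as in the ancillarity paradox of Brown \cite{Brown}; see He \cite{He} for a multinomial instance. Smooth perturbation of the MLE is the usual tool of second-order admissibility theory (Ghosh and Sinha \cite{GS}).

The theorems are in Section \ref{sec:theory}. In Section \ref{sec:examples} we evaluate $Q$ and $W$ for the examples of \cite{Sheena1}. Five lemmas are proved in the Appendix.

\section{Main results}
\subsection{Theoretical Result}\label{sec:theory}
Write $\um\triangleq\min_im_{i\cdot}$, $\up\triangleq\min_{i,j}p_{ij}$ and $\ut\triangleq\min_it_i$. The positive constants $c,C$ depend only on the table and on quantities declared fixed, and they may change from line to line. It is convenient to use
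\[
G_0(\delta,m)\triangleq P_m(\Omega)\,G(\delta,m).
\]
It has the same sign as $G$, and $P_m(\Omega)\to1$ uniformly on $B$.

We use the chain rule and a three-point identity,
\begin{align}
D[(w_iq_{ij}):m]&=D[w:m_f]+\sum_iw_iD[q_i:p_i],\label{chain}\\
D[d:m]-D[\delta:m]&=\sum_{d_{ij}>0}(\delta_{ij}-d_{ij})\log\frac{m_{ij}}{d_{ij}}-D[\delta:d].\label{three}
\end{align}
The latter holds when $\delta$ vanishes wherever $d$ does.

Given $T=(T_i)$, the vector $(X_{i\cdot})$ is multivariate hypergeometric, so its law is free of $m$. Its $i$-th coordinate has mean $nt_i$ and variance $nt_i(1-t_i)n^*/(N-1)$. Given $T$ and $(X_{i\cdot})$, the vectors $(X_{ij})_j$ are independent multinomials with parameters $p_i$. For binomial or hypergeometric $K$ we have Chernoff's bound (for the hypergeometric case use Theorem 4 of \cite{Hoeffding}),
\begin{equation}\label{chernoff}
P(|K-EK|\ge uEK)\le2\exp(-u^2EK/3),\qquad0\le u\le1 .
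\end{equation}
We denote by $\mathcal E$ the event that $|X_{i\cdot}-nt_i|\le(nt_i)^{2/3}$ for all $i$.

The first theorem limits the gain of every estimator.

\begin{theo}\label{th:bound}
Fix $B$ and $b_0>1$, and put $\kappa_n\triangleq\int_{1/n}^1u^{b_0s_{\min}/2-2}du$. Let $n$ be sufficiently large, $b\ge b_0$ and $\epsilon\ge0$. If $G(\delta,m)\ge-\epsilon$ for all $m\in\Theta$, then
\begin{equation}\label{bound1}
\inf_{m\in B}G(\delta,m)\le C\,\frac{b^2\kappa_nn^{-5/2}+\epsilon}{\int_Be^{-bQ(m)/2}\,dm}.
\end{equation}
Moreover,
\begin{equation}\label{bound2}
\Gamma(B)\le Cb^2n^{-2}\log n .
\end{equation}
\end{theo}

\begin{proof}
\textit{Step 1: empty cells.} Suppose that $\delta_{ij}>0$ at a sample point of $\Omega$ with $x_{ij}=0$. Let $m_{ij}\to0$ while the other coordinates tend to positive limits. The probability of this sample point stays bounded below, so the risk of $\delta$ diverges. The risk of $\widehat m^p$ stays bounded because $m_{ij}\log m_{ij}\to0$. This contradicts $G\ge-\epsilon$. Hence \eqref{three} applies with $d=\widehat m^p$.

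\textit{Step 2: the prior.} Let $h$ be the function of Lemma \ref{lem:landau} and put $a_i\triangleq(1+bs_i)/2$. For a positive array $\lambda=(\lambda_{ij})$ write $|\lambda_i|=\sum_j\lambda_{ij}$ and $|\lambda|=\sum_i|\lambda_i|$. Let $\pi$ be the image under $m=\lambda/|\lambda|$ of the measure with density proportional to
\[
|\lambda|^N\prod_i\Bigl\{|\lambda_i|^{a_i-J_i/2}e^{-b|\lambda_i|}\prod_j\lambda_{ij}^{-1/2}h(\lambda_{ij})\Bigr\}.
\]
We normalize so that the total mass would be one if $h$ were replaced by $1$. After that replacement, $|\lambda|$ is a gamma variable $\Lambda$ with shape $N+\sum a_i$ and rate $b$, independent of $m$. The law $\pi_0$ of $m$ then makes $m_f,p_1,\ldots,p_I$ independent, with $m_f\sim\mathrm{Dir}(a_1,\ldots,a_I)$ and $p_i\sim\mathrm{Dir}(\frac12,\ldots,\frac12)$. Lemma \ref{lem:landau} gives $1\le h(\Lambda u)\le h(nu)\max(1,n/\Lambda)^{C_0}$. Therefore
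\begin{equation}\label{density}
1\le\frac{d\pi}{d\pi_0}(m)=E\prod_{i,j}h(\Lambda m_{ij})\le C\prod_{i,j}h(nm_{ij}).
\end{equation}

The likelihood cancels the factor $|\lambda|^N$. A posteriori, the vectors $\lambda_i$ are thus independent, each with the density of Lemma \ref{lem:post}. For $x_{ij}\ge1$ let $\varepsilon_{ij}$ be the posterior mean of $\log\{\lambda_{ij}/(n\widehat m^p_{ij})\}$. By \eqref{three} and Jensen's inequality, the posterior mean of $D[\widehat m^p:m]-D[\delta:m]$ equals
\[
\sum(\delta_{ij}-\widehat m^p_{ij})\varepsilon_{ij}-D[\delta:\widehat m^p]
\le\log\sum\widehat m^p_{ij}e^{\varepsilon_{ij}}-\sum\widehat m^p_{ij}\varepsilon_{ij}\le\frac1n\sum_iL_i,
\]
where $L_i\triangleq\sum_{j:x_{ij}\ge1}n\widehat m^p_{ij}(e^{\varepsilon_{ij}}-1-\varepsilon_{ij})$. Consequently
\begin{equation}\label{excess}
\int G_0(\delta,m)\,\pi(dm)\le\frac1n\sum_i\int E_m[L_i;\Omega]\,\pi(dm).
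\end{equation}

\textit{Step 3: the mean of $L_i$.} Condition on $T$, and put $k=X_{i\cdot}$ and $\tau=nt_i/k-1$. By \eqref{chernoff}, the hypotheses of Lemma \ref{lem:post}(ii) fail with probability at most $Ce^{-cnt_i}$. In that case we use the bound $L_i\le Cb^2(nt_i)^2$ of part (i). When they hold, $k$ is comparable with $1+nt_i$. We then use part (ii), together with
\[
E[(k-nt_i)^2\mid T]\le nt_i,\qquad E[(1+X_{ij})^{-1}\mid T,k]\le\min\{1,(kp_{ij})^{-1}\}.
\]
It follows that $E_m[L_i;\Omega\mid T]\le Cb^2\sum_j(1+nt_i)^{-1}(1+nt_ip_{ij})^{-1}$. Since $P(t_i<m_{i\cdot}/2)\le2e^{-nm_{i\cdot}/12}$, we obtain
\begin{equation}\label{meanL}
E_m[L_i;\Omega]\le Cb^2\sum_j\frac1{(1+nm_{i\cdot})(1+nm_{ij})}.
\end{equation}

\textit{Step 4: integration.} By Stirling's formula, the $\pi_0$-density of $m_f$ lies between two constant multiples of $b^{(I-1)/2}e^{-bQ/2}\prod m_{i\cdot}^{-1/2}$. With \eqref{density}, this gives
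\begin{equation}\label{massB}
\pi(B)\ge cb^{(I-1)/2}\int_Be^{-bQ/2}dm .
\end{equation}
Since $Q\ge0$, the same density is at most $Cb^{(I-1)/2}\prod m_{i\cdot}^{\alpha_i-1}$, where $\alpha_i\triangleq(1+b_0s_i)/2\ge J_i/2$. For $p_i\sim\mathrm{Dir}(\frac12,\ldots,\frac12)$ define
\[
H_i(y)\triangleq E\prod_jh(yp_{ij}),\qquad
H_i^\circ(y)\triangleq E\Bigl[\prod_jh(yp_{ij})\sum_j\frac1{(1+y)(1+yp_{ij})}\Bigr].
\]
For $y\ge1$, Lemma \ref{lem:landau} implies
\[
\int_0^1u^{-1/2}h(yu)\,du\le C,\qquad\int_0^1\frac{u^{-1/2}h(yu)}{1+yu}\,du\le Cy^{-1/2}.
\]
Split the simplex according to the largest coordinate of $p_i$, which is at least $1/J_i$, and integrate the other coordinates separately. This gives $H_i(y)\le C$ and $H_i^\circ(y)\le Cy^{-3/2}$ for $y\ge1$. For $y\le1$ we use $H_i^\circ\le J_iH_i$ and
\[
\int_0^1y^{J_i/2-1}H_i(y)\,dy\le C\Bigl(\int_0^1u^{-1/2}h(u)\,du\Bigr)^{J_i}<\infty .
\]
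Thus $\int_0^1u^{\alpha_i-1}H_i(nu)\,du\le C$, and
\[
\int_0^1u^{\alpha_i-1}H_i^\circ(nu)\,du\le Cn^{-\alpha_i}+Cn^{-3/2}\int_{1/n}^1u^{\alpha_i-5/2}du\le Cn^{-3/2}\kappa_n .
\]
Now split the first-stage simplex according to its largest coordinate. From \eqref{density}--\eqref{meanL} we get
\[
\pi(\Theta)\le Cb^{(I-1)/2},\qquad\int G_0\,d\pi\le Cb^{(I-1)/2}b^2\kappa_nn^{-5/2}.
\]
Since $\pi(B)\inf_BG_0\le\int G_0\,d\pi+\epsilon\pi(\Theta)$, the bound \eqref{bound1} follows from \eqref{massB}.

For \eqref{bound2}, repeat the argument with $a_i=J_i/2$. Then $\pi_0$ is a fixed distribution, and $\pi(B)\ge c$. The second bound of Lemma \ref{lem:post}(ii) replaces the right-hand side of \eqref{meanL} by $Cb^2/(1+nm_{i\cdot})$. Finally, because $J_i\ge2$, we have $\int_0^1u^{J_i/2-1}H_i(nu)(1+nu)^{-1}du\le Cn^{-1}\log n$.
\end{proof}

If $n^*=0$, the posterior in Step 2 is a product over the cells, and Lemma \ref{lem:landau} gives $\varepsilon_{ij}=0$. This is the duality of \cite{Letac}, and it shows that $\Gamma(B)=0$ without a prior survey. With a prior survey, $X_{i\cdot}$ remains random given $T$. The next theorem turns this randomness into a gain.

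\begin{theo}\label{th:dom}
Fix $\beta_0>0$ and $0<\eta<1$. For all sufficiently large $n$ and all $n^*\ge\beta_0n$, there is an estimator $\delta^\circ$ such that
\begin{equation}\label{base}
G_0(\delta^\circ,m)\ge cn^{-5/2}\,\up\;E_m\bigl[\ut^{-3/2};\ \ut\ge n^{\eta-1}\bigr]>0\qquad\text{for all }m\in\Theta .
\end{equation}
In particular, $\widehat m^p$ is inadmissible, and $\Gamma(B)\ge cn^{-5/2}$ for each fixed $B$ and large $n$.
\end{theo}

\begin{proof}
Set $\delta^\circ=\widehat m^p$ unless both $\ut\ge n^{\eta-1}$ and $\mathcal E$ hold. These two events imply $\Omega$. Fix such a value of $T$, and let $i$ be the first index with $t_i=\ut$, so that $t_i\le1/2$. By \eqref{chernoff}, $P(\mathcal E^c\mid T)\le2I\exp(-n^{\eta/3}/3)$. Conditioning further on $\mathcal E$ therefore changes the mean and variance of $X_{i\cdot}$ by $o(1)$.

The conditional law of $K=X_{i\cdot}$ is known, and it satisfies the assumptions of Lemma \ref{lem:random} with $\mu=nt_i+o(1)$ and $c_1=\beta_0/\{4(1+\beta_0)\}$. Replace $\widehat p_i$ by the estimator of that lemma, and keep $t$ and the other $\widehat p_l$. By \eqref{chain}, the conditional gain is at least $ct_i(nt_i)^{-5/2}p_{i1}(1-p_{i1})$. Since $p_{i1}(1-p_{i1})\ge\up/2$, averaging over $T$ gives \eqref{base}.
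\end{proof}

We can now treat surveys of comparable size.

\begin{theo}\label{th:beta}
Fix $B$ and suppose that $n^*/n\to\beta\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $(1+\beta)s_{\min}>2$, then $cn^{-5/2}\le\Gamma(B)\le Cn^{-5/2}$ for all large $n$. This covers every $\beta$ when all $J_i\ge3$.
\item[(ii)] Otherwise $s_{\min}=1$ and $\beta\le1$, and $\Gamma(B)=n^{-2-\beta/2+o(1)}$.
\end{enumerate}
\end{theo}

\begin{proof}
For (i), choose $b_0\in(1,1+\beta)$ with $b_0s_{\min}>2$. Then $\kappa_n$ is bounded, and Theorems \ref{th:bound} and \ref{th:dom} give the result.

In case (ii), $\kappa_n\le Cn^{1-b_0/2}$ for each $b_0\in(1,1+\beta)$. Letting $b_0\uparrow1+\beta$ proves the upper bound. For the lower bound, suppose that $s_1=1$ and fix $\eta\in(0,1/4)$. We apply Lemma \ref{lem:weight} with
\[
\sigma=(1,0,\ldots,0),\qquad f(t)=-n^{-1-3\eta}(nt_1)^{-\alpha},\qquad\alpha=\beta/2+\eta .
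\]
In its notation, $V_1=m_{1\cdot}-1$, and $V_l=m_{l\cdot}$ for $l\ge2$. Put $\ell_i=\partial\log\chi/\partial\log t_i\in[0,10/\eta]$. Dropping nonnegative terms with $l\ge2$ from \eqref{mainterm}, we get
\[
\mathcal M(m)\ge\frac{|F|}N\Bigl\{1+\frac{1-m_{1\cdot}}{m_{1\cdot}}\Bigl(\alpha-\frac{b-1}2-\ell_1-\frac{N|F|}2\Bigr)\Bigr\}.
\]
Here $\alpha-(b-1)/2\to\eta$, and $|F|\le n^{-1-3\eta}$ on $\mathcal R$. If $nm_{1\cdot}\ge C'n^{4\eta}$ for a large constant $C'$, then $\ell_1\le\eta/2$, and so $\mathcal M\ge|F|/N$. At the other points of $\mathcal R$,
\[
\mathcal M\ge-\frac{C|F|}{nm_{1\cdot}}\ge-Cn^{-1-\eta}(n\um)^{-3/2}.
\]
The remainder in \eqref{expansion} is also $O(n^{-1-\eta}(n\um)^{-3/2})$. Hence \eqref{afford} holds.

On $B$ we have $\chi\to1$, and the remainder is $o(|F|/N)$. Lemma \ref{lem:weight}(ii) therefore gives $\Gamma(B)\ge cn^{-2-\beta/2-4\eta}$. Let $\eta\downarrow0$.
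\end{proof}

Two comments are in order.
\begin{itemize}
\item In both cases $\Gamma(B)=o(n^{-2})$, so no safe estimator removes a fixed fraction of the penalty in \eqref{sheena} on any ball. More generally, \eqref{bound1} shows that an estimator which gains a fixed multiple of $n^{-2}$ on $B$ must lose at least a fixed multiple of $n^{-2}$ somewhere else.
\item The fractional exponents come from the boundary of the simplex, although $B$ is interior. The gain in (i) is created where one cell has a bounded expected count. In (ii) it is created where a whole coarse category is rare. In each case it is then transferred to $B$.
\end{itemize}

The second-order term does become improvable when the prior survey is larger by a logarithmic factor.

\begin{theo}\label{th:gamma}
Fix $B$ and suppose that $n^*/n\to\infty$ and $n^*/(n\log n)\to\gamma\in[0,\infty)$. Then
\[
\Gamma(B)=n^{-5/2+\min(1,\gamma Q_B)/2+o(1)} .
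\]
If $\gamma Q_B>1$, there are safe estimators $\delta_n$ such that, uniformly in $m\in B$,
\begin{equation}\label{second}
ED[\delta_n:m]\le ED[\widehat m^p:m]-\frac1{8n^2}\Bigl(\sum_i\frac{s_i^2}{m_{i\cdot}}-S^2\Bigr)+o(n^{-2}).
\end{equation}
\end{theo}

\begin{proof}
By continuity of $Q$, we have $\int_Be^{-bQ/2}dm=e^{-bQ_B/2+o(b)}=n^{-\gamma Q_B/2+o(1)}$. The upper bound follows from \eqref{bound1} with $b_0=3$ and from \eqref{bound2}. If $\gamma Q_B=0$, the lower bound is Theorem \ref{th:dom}.

Otherwise fix $0<\eta<\min(1/4,\gamma Q_B)$, and regard $Q$ as a function of the first-stage vector. We apply Lemma \ref{lem:weight} with
\[
\sigma_i=\frac{s_i}S,\qquad f(t)=\frac S{2n}\varphi(t),\qquad\varphi(t)=\bigl\{1+n^{1/2+\eta-(1-\eta)\gamma Q(t)/2}\bigr\}^{-1}.
\]
The derivative conditions hold because $Q$ is affine in the variables $\log t_i$. Direct calculation gives
\[
\sum_iV_i\,\partial_iQ=-\sum_i\frac{s_iV_i}{m_{i\cdot}}=\frac WS,\qquad\sum_i\frac{V_i^2}{m_{i\cdot}}=\frac W{S^2},\qquad\frac1{\um}\le W+S^2 .
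\]
Since $N/n\to\infty$, the terms of \eqref{mainterm} that contain $\partial_i\chi$, $I-1$ or $-V_i/(2m_{i\cdot})$ are $o(F/(n\um))$ on $\mathcal R$. So is the first remainder in \eqref{expansion}. Using $\gamma n\log n/N\to1$, we obtain uniformly on $\mathcal R$
\[
G_0(\delta^f,m)=\frac{\varphi\chi}{4n^2}\Bigl\{W\Bigl[1-(1-\eta)(1-\varphi)-\frac{\varphi\chi}2\Bigr]+o(1+W)\Bigr\}+O(n^{-9}).
\]
The square bracket is at least $\eta(1-\varphi)+\varphi/2\ge\eta$.

Where $\gamma Q\ge\eta$, we have $W\ge S\eta/\gamma$, and hence $G_0(\delta^f,m)\ge c\varphi\chi n^{-2}-Cn^{-9}$. Where $\gamma Q<\eta$, we have $\varphi\le n^{-(1+\eta)/2}$, and hence $G_0(\delta^f,m)\ge-Cn^{-5/2-\eta/2}$. Thus \eqref{afford} holds, and Lemma \ref{lem:weight}(ii) yields
\[
\Gamma(B)\ge cn^{-2}\min\bigl\{1,\ n^{(1-\eta)\gamma Q_B/2-1/2-\eta}\bigr\}.
\]
Letting $\eta\downarrow0$ proves the lower bound. If $\gamma Q_B>1$ and $\eta$ is small, then $\varphi\to1$ and $\chi\to1$ uniformly on $B$. The square bracket then tends to $1/2$, which gives \eqref{second}.
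\end{proof}

\subsection{Examples}\label{sec:examples}
All three examples of \cite{Sheena1} have $J_i\ge3$, so Theorem \ref{th:beta}(i) applies for every $\beta$. The table below is computed from the column sums given there. Its last column is the coefficient of $n^{-2}$ in the blending penalty when $n^*/n\to\infty$.
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
 & $I$ & $s_i$ & $Q$ & $W/8$ & $\frac12\sum s_i(m_{i\cdot}^{-1}-1)$\\ \hline
1. Uniform $100$ by $2$ table & 2 & 99 & 0 & 0 & 99\\
2. Breast cancer & 5 & 2 & 3.5 & 21 & 62\\
3. Household & 6 & 9 & 18.6 & 463 & 341
\end{tabular}
\end{center}
Let $B$ be a small ball around the parameter of the example.
\begin{itemize}
\item In Example 1, $Q_B=0$. The exponent remains $-5/2$ for every finite $\gamma$.
\item In Example 2, the threshold is near $\gamma=0.29$. Beyond it, a safe estimator recovers about one third of the blending penalty.
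\item In Example 3, the threshold is near $\gamma=0.054$. Beyond it, a safe estimator gains more than the whole penalty.
\end{itemize}
These are asymptotic statements. The bound \eqref{bound1} contains a factor of roughly $e^{bQ_B/2}$, so for Example 3 it says little at the sample sizes simulated in \cite{Sheena1}.

\section{Conclusion}
For a fixed full model with all $J_i\ge2$, we measured the improvement on the pooled MLE that a safe estimator can achieve uniformly on an interior ball.
\begin{itemize}
\item When $n^*/n$ has a positive finite limit, the pooled MLE is inadmissible for large $n$, but the expansion \eqref{sheena} cannot be improved to its stated accuracy. If all $J_i\ge3$, the best improvement has exact order $n^{-5/2}$.
\item When $Q_B>0$, the threshold for improving the second-order term is $n^*\sim n\log n/Q_B$.
\end{itemize}
We have not determined the constant in Theorem \ref{th:beta}(i) or the factors $n^{o(1)}$ in the other cases. The estimator $\delta^\circ$ depends on two finite sequences of absolute constants, whose existence is proved in Lemma \ref{lem:carlson} but whose values we have not computed. Second-stage submodels are not covered.

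\section*{Appendix}
Symbols introduced in a lemma or its proof are local to it, and $\psi$ denotes the digamma function. The measure $\nu$ in the first lemma is an exponential transform of the Landau distribution (see \cite{Letac}). We construct it directly because we need a bound on its density.

\begin{lemma}\label{lem:landau}
There are a constant $C_0$ and a smooth nonincreasing function $h\ge1$ on $(0,\infty)$ with $|\lambda h'(\lambda)/h(\lambda)|\le C_0/(1+\lambda)$, such that $\nu(d\lambda)\triangleq(2\pi\lambda)^{-1/2}e^{-\lambda}h(\lambda)d\lambda$ satisfies
\[
\int\lambda^z\,\nu(d\lambda)=(z/e)^z,\qquad z\ge0\quad(0^0=1).
\]
\end{lemma}

\begin{proof}
The function $k(v)=v^{-2}-\{2v\sinh(v/2)\}^{-1}$ lies between two positive multiples of $(1+v)^{-2}$. For $z>0$,
\[
\log\frac{\sqrt{2\pi}\,(z/e)^z}{\Gamma(z+1/2)}=\int_0^\infty e^{-zv}k(v)\,dv,
\]
since both sides vanish at infinity and have second derivative $1/z-\psi'(z+1/2)$. The exponential of the right-hand side is $1+\int_0^\infty e^{-zv}g(v)dv$, where $g=\sum_{r\ge1}k^{*r}/r!$. Since $k^{*r}(v)\le r\|k\|_1^{r-1}\sup_{u\ge v/r}k(u)$, the function $g$ is also comparable with $(1+v)^{-2}$. Put
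\[
h(\lambda)=1+\int_0^\infty e^{v/2-\lambda(e^v-1)}g(v)\,dv=1+\int_0^\infty e^{-\lambda y}w(y)\,dy,
\]
where $w(y)=(1+y)^{-1/2}g(\log(1+y))$. The moment formula follows from Fubini's theorem, and by continuity at $z=0$.

The function $w$ is bounded, and $w(2y)\le Cw(y)$. Hence $-\lambda h'(\lambda)=\int\lambda ye^{-\lambda y}w(y)dy$ is at most $C/\lambda$, and also at most $\int e^{-\lambda y/2}w(y)dy\le Ch(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:post}
Fix $J=s+1\ge2$. Let $b\ge1$, and let $a$ be either $(1+bs)/2$ or $J/2$. Let $x_1,\ldots,x_J$ be nonnegative integers with sum $k\ge1$, and let $T\ge k$. Suppose that $\lambda\in(0,\infty)^J$ has density proportional to
\[
|\lambda|^{T-k+a-J/2}e^{-b|\lambda|}\prod_j\lambda_j^{x_j-1/2}h(\lambda_j).
\]
For $x_j\ge1$ put $y_j=Tx_j/(bk)$ and $\varepsilon_j=E\log(\lambda_j/y_j)$. Define
\[
L=\sum_{j:x_j\ge1}y_j(e^{\varepsilon_j}-1-\varepsilon_j),\qquad\tau=\frac T{bk}-1,\qquad\xi=\sum_{j=1}^J\frac1{1+x_j}.
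\]
There are constants $C$, $k_0$ and $\tau_0\in(0,1/2]$, depending only on $J$, such that the following hold.
\begin{enumerate}
\item[(i)] $L\le CT^2$.
\item[(ii)] If $k\ge k_0$ and $|\tau|\le\tau_0$, then $L\le C(\tau^2+k^{-1})\xi$ for $a=(1+bs)/2$, and $L\le C(\tau^2+k^{-1})$ for $a=J/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H(\lambda)=\prod h(\lambda_j)$. The law of $(|\lambda|,\lambda/|\lambda|)$ is the product of the gamma law with shape $T+a$ and rate $b$ and the law $\mathrm{Dir}(x_1+\frac12,\ldots,x_J+\frac12)$, reweighted by $H$.

(i) Since $H$ is nonincreasing along rays, $\sum y_je^{\varepsilon_j}\le E|\lambda|\le(T+a)/b\le T+J/2$. Let $x_j\ge1$. Given the other coordinates, the density of $\lambda_j$ is $u^{1/2}e^{-bu}h(u)$ times a nondecreasing function of $u$. Therefore
\[
E\lambda_j^{-1}\le\frac{\int u^{-1/2}e^{-bu}h(u)\,du}{\int u^{1/2}e^{-bu}h(u)\,du}\le Cb^{3/2}.
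\]
It follows that $-y_j\varepsilon_j\le y_j^2E\lambda_j^{-1}\le CT^2$.

(ii) We compare with the posterior in the absence of a prior survey. Let $\zeta_j$ be independent with laws proportional to $u^{x_j}\nu(du)$, and put $Z=\sum\zeta_j$. Let $Y$ be an independent gamma variable with shape $T+a$ and rate $b$. Define
\[
\Delta=\log(Y/Z),\qquad R=H(e^\Delta\zeta)/H(\zeta).
\]
After reweighting the joint law by $R$, the variable $Z$ is gamma with shape $k+J/2$ and rate $1$, and $e^\Delta\zeta$ has the law of $\lambda$. Before reweighting, Lemma \ref{lem:landau} shows that $\log\zeta_j$ has mean $\log x_j$ and variance $1/x_j$ when $x_j\ge1$. Hence
\begin{equation}\label{epsj}
\varepsilon_j=\varepsilon_0+\frac{\mathrm{Cov}(\log\zeta_j+\log Y,\ R)}{ER},
\end{equation}
where
\begin{align*}
\varepsilon_0&=\psi(T+a)-\log T-\psi(k+J/2)+\log k\\
&=\log\Bigl(1+\frac{a-1/2}T\Bigr)-\log\Bigl(1+\frac s{2k}\Bigr)+O(k^{-2}).
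\end{align*}
Thus $\varepsilon_0=O(|\tau|k^{-1}+k^{-2})$ for the first choice of $a$, and $\varepsilon_0=O(k^{-1})$ for the second. Also $\mathrm{Var}(\log\zeta_j+\log Y)\le C/x_j$.

It remains to bound $R-1$. As in (i), $Z$ is stochastically smaller than a gamma variable with shape $k+J/2$ and rate $1$, so $E(Z/k)^{\sqrt k}\le C$. The arithmetic--geometric mean inequality gives $Z/k\ge\prod_{x_j\ge1}(\zeta_j/x_j)^{x_j/k}$. With $u=k^{-1/2}$, Lemma \ref{lem:landau} then yields
\[
E(Z/k)^{-\sqrt k}\le\{(1-u)^{1-u}e^u\}^k\le e .
\]
Since $T+a\ge k$, we also have $E(Y/EY)^{\pm\sqrt k}\le C$ for large $k$, and $EY/k=1+\tau+O(k^{-1})$. Consequently $|\Delta|\le C|\tau|+U/\sqrt k$ for a variable $U\ge0$ with $Ee^U\le C$.

The derivative bound in Lemma \ref{lem:landau} implies
\[
|R-1|\le C_0|\Delta|\,e^{(C_0J+1)|\Delta|}\sum_j(1+\zeta_j)^{-1}.
\]
The moment formula gives $E\zeta_j^{-6}\le(e/x_j)^6$ for $x_j\ge6$, so the $L^6$-norm of the last sum is at most $C\xi$. For large $k_0$, H\"older's inequality now gives
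\[
\|R-1\|_2\le C\xi(|\tau|+k^{-1/2}).
\]
Choose $\tau_0$ small and $k_0$ large. Then $ER\ge1/2$, and \eqref{epsj} shows that
\[
|\varepsilon_j|\le|\varepsilon_0|+Cx_j^{-1/2}\xi(|\tau|+k^{-1/2})\le1 .
\]
Hence $L\le2\sum x_j\varepsilon_j^2\le Ck\varepsilon_0^2+C\xi^2(\tau^2+k^{-1})$. Both claims follow, since $(1+k)^{-1}\le\xi\le J$.
\end{proof}

For $\lambda>0$ and integers $x\ge1$, define
\[
\phi_x(\lambda)\triangleq\frac{e^{-\lambda}\lambda^x}{x!}\log\frac\lambda x,\qquad r_x\triangleq\sqrt x+1,\qquad\omega(\lambda)\triangleq\frac{\lambda\log(e+1/\lambda)}{(1+\lambda)^2}.
\]

\begin{lemma}\label{lem:carlson}
There are finitely supported real sequences $(u_x)$, $(v_x)$ and a constant $c>0$ such that, for all $\lambda>0$,
\[
\Psi(\lambda)\triangleq\sum_{x\ge1}\bigl\{(r_x+v_x)\phi_x(\lambda)+u_x\lambda\phi_x'(\lambda)\bigr\}\ge c\,\omega(\lambda).
\]
\end{lemma}

\begin{proof}
Put $\Phi=\sum r_x\phi_x$. Let $X$ be Poisson with mean $\lambda\to\infty$, and put $y=X/\lambda-1$. Then $Ey=0$, $Ey^2=1/\lambda$, and $Ey^3$ and $Ey^4$ are $O(\lambda^{-2})$. The event $|y|>1/2$ is exponentially unlikely. Since $\sqrt{1+y}\log(1+y)=y-y^3/24+O(y^4)$, Taylor expansion gives $\Phi(\lambda)=1/(2\lambda)+O(\lambda^{-3/2})$.

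Hence $\Phi/\omega$ extends continuously to $[0,\infty]$, with value $1/2$ at $\infty$. The functions $\phi_x/\omega$ and $\lambda\phi_x'/\omega$ also extend continuously. They vanish at $\infty$, and their value at $0$ is $-1$ for $x=1$ and $0$ for $x\ge2$.

Suppose that the lemma is false. The affine space of all the functions $\Psi/\omega$ then misses the open cone of strictly positive functions in $C[0,\infty]$. By the Hahn--Banach and Riesz theorems, there is a finite nonzero measure $\rho\ge0$ on $[0,\infty]$ which annihilates every $\phi_x/\omega$ and $\lambda\phi_x'/\omega$, and which satisfies $\int(\Phi/\omega)\,d\rho\le0$. The function
\[
U(z)=\int_{(0,\infty)}\lambda^ze^{-\lambda}\omega(\lambda)^{-1}\rho(d\lambda)
\]
is analytic for $\mathrm{Re}\,z>1$. The two annihilation conditions give
\begin{equation}\label{two}
U'(x)=U(x)\log x,\qquad U(x)=U(x+1)\log(1+1/x),\qquad x=2,3,\ldots
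\end{equation}

For $\alpha=\mathrm{Re}\,z\ge3/2$ we have
\[
|U(z)|\le C\sup_\lambda\lambda^{\alpha-1}(1+\lambda)^2e^{-\lambda}\le C\alpha(\alpha/e)^\alpha,\qquad|(z/e)^z|\ge(\alpha/e)^\alpha e^{-\pi|\mathrm{Im}\,z|/2}.
\]
So $g(z)=U(z)(e/z)^z$ is $O(|z|e^{\pi|z|/2})$. By Cauchy's estimate, the same holds for $g'$ on $\mathrm{Re}\,z\ge2$. By \eqref{two}, $g'$ vanishes at $2,3,\ldots$. Carlson's theorem (\cite{Titchmarsh}, Section 5.81) states that a function which is analytic on $\mathrm{Re}\,z\ge0$, is $O(e^{k|z|})$ there with $k<\pi$, and vanishes at the nonnegative integers is identically zero. Applied to $g'(z+2)$, it shows that $U(z)$ is a constant multiple of $(z/e)^z$.

If the constant were nonzero, the second relation in \eqref{two} at $x=2$ would read $4e=27\log(3/2)$. This is false, since $4e<10.9<27\log(3/2)$. Therefore $\rho$ is carried by $\{0,\infty\}$. It has no mass at $0$, because it annihilates $\phi_1/\omega$. Thus $\int(\Phi/\omega)\,d\rho=\rho(\{\infty\})/2>0$, a contradiction.
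\end{proof}

\begin{lemma}\label{lem:random}
Fix $J\ge2$ and $c_1>0$. There are $\mu_0$ and $c>0$ with the following property. Let $K$ be an integer-valued variable with a known law and mean $\mu\ge\mu_0$, such that
\[
c_1\mu\le\mathrm{Var}\,K\le2\mu,\qquad|K-\mu|\le\mu^{3/4}.
\]
Given $K$, let $(X_1,\ldots,X_J)$ be multinomial with size $K$ and parameter $p$, and put $\widehat p_j=X_j/K$. Then some estimator $\widetilde p$ satisfies, for all $p$ in the open simplex,
\[
E\,D[\widehat p:p]-E\,D[\widetilde p:p]\ge c\,\mu^{-5/2}p_1(1-p_1).
\]
\end{lemma}

\begin{proof}
Write $X=X_1$, $\theta=p_1$, $q=X/K$, $\lambda=\mu\theta$ and $\tau=K/\mu-1$. Put $\rho^2=E\tau^2\in[c_1/\mu,2/\mu]$. Take $u,v$ from Lemma \ref{lem:carlson}, supported in $\{1,\ldots,x_0\}$, and set $r_0=u_0=v_0=0$. For a small constant $\epsilon\in(0,1)$ define
\[
d=\frac\epsilon\mu\bigl\{\tau u_X+\rho^2v_X+\rho^2r_X(1-q)\bigr\}.
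\]
For large $\mu$ we have $d=0$ if $X\in\{0,K\}$, and $|d|<q(1-q)$ otherwise. Let $\widetilde p$ give mass $q+d$ to the first cell and divide the rest in proportion to $X_2,\ldots,X_J$. Terms involving $X$ below are read as zero when $X\in\{0,K\}$.

Put $\ell=\log[\theta(1-q)/\{q(1-\theta)\}]$. Let $D'\ge0$ be the divergence between the empirical and the true conditional distributions on the cells $2,\ldots,J$. Use \eqref{chain}, \eqref{three} and the fact that the divergence is at most the $\chi^2$-divergence. They show that the gain is at least
\begin{equation}\label{gain3}
E[d\ell]-E\frac{d^2}{q(1-q)}+E[dD'],
\end{equation}
and that $E[D'\mid K,X]\le(J-2)/(K-X)$.

Define $\varpi=(1-\theta)\{\omega(\lambda)+\theta\mu^{-1/2}\}$. We have
\begin{gather*}
P(1\le X\le x_0\mid K)\le C(1-\theta)\lambda e^{-\lambda/3}\le C\varpi,\\
\rho^2E[1-q;X\ge1]\le2\mu^{-1}\min(\lambda,1-\theta)\le C\varpi .
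\end{gather*}
Since $r_X^2\le4X$, the second expectation in \eqref{gain3} is at most $C\epsilon^2\rho^2\varpi/\mu$. Since $r_X\ge0$, the third is at least $-C\epsilon\rho\varpi/\mu^2$. So the gain is at least
\[
\frac{\epsilon\rho^2}\mu\bigl\{A_1+A_2-C(\epsilon+\mu^{-1/2})\varpi\bigr\},
\]
where $A_1=E[r_X(1-q)\ell]$ and $A_2=E[(\rho^{-2}\tau u_X+v_X)\ell]$ do not depend on $\epsilon$. It suffices to prove that $A_1+A_2\ge c\varpi$ for large $\mu$, and then to take $\epsilon$ small.

For real $k>x$ put
\[
\phi_{x,k}=\binom kx\theta^x(1-\theta)^{k-x}\log\frac{\theta(k-x)}{(1-\theta)x}.
\]
Because $E\tau=0$, the mean value theorem gives
\begin{equation}\label{A2}
A_2=E\Bigl[\frac{\tau^2}{\rho^2}\sum_xu_x\,\mu\,\partial_k\phi_{x,k}\big|_{k=K'}\Bigr]+E\sum_xv_x\phi_{x,K},
\end{equation}
with $K'$ between $K$ and $\mu$. For $\lambda\ge1$, $x\le x_0$ and $|k-\mu|\le\mu^{3/4}$, we have
\[
|\phi_{x,k}|+\mu|\partial_k\phi_{x,k}|\le C\lambda^{x_0+2}(1-\theta)^{k-x_0-2}\le C(1-\theta)e^{-\lambda/3}.
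\]
Thus $A_2=o(\varpi)$ whenever $\lambda\to\infty$.

Any sequence of laws of $K$ and values of $\theta$ with $\mu\to\infty$ has a subsequence of one of the following three types. We show that $\liminf(A_1+A_2)/\varpi>0$ for each.

\textit{(a) $\lambda$ is bounded.} For fixed $x$, the Poisson approximation gives
\[
\phi_{x,k}=\phi_x(\lambda)+o(\omega(\lambda)),\qquad\mu\,\partial_k\phi_{x,k}=\lambda\phi_x'(\lambda)+o(\omega(\lambda)),
\]
uniformly for $|k-\mu|\le\mu^{3/4}$. The $x$-th term of $A_1$ is bounded by $Cr_x(2\lambda)^x(1+|\log\lambda|+\log x)/x!$. After division by $\omega(\lambda)$, these bounds are summable uniformly in $\lambda$. By \eqref{A2}, $A_1+A_2=\Psi(\lambda)+o(\omega(\lambda))$. Since $\varpi/\omega(\lambda)\to1$, Lemma \ref{lem:carlson} settles this case.

\textit{(b) $\mu\theta(1-\theta)\to\infty$.} Condition on $K$, and put
\[
\kappa=K\theta(1-\theta),\qquad z=\frac{q-\theta}{\theta(1-\theta)},\qquad g(q)=(\sqrt{Kq}+1)(1-q).
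\]
Then $Ez=0$, $Ez^2=1/\kappa$, and $Ez^3$ and $Ez^4$ are $O(\kappa^{-2})$. On $|z|\le1/2$, the first four $z$-derivatives of $g\ell$ are $O(g(\theta))$. The complement has probability $O(e^{-c\kappa})$, and on it $|g\ell|/g(\theta)$ is bounded by a polynomial in $\kappa$ and $|z|$. Taylor expansion gives
\begin{align*}
E[g\ell\mid K]&=\frac1K\Bigl\{\frac{1-2\theta}{2\theta(1-\theta)}g(\theta)-g'(\theta)\Bigr\}+O\bigl(g(\theta)\kappa^{-2}\bigr)\\
&=\frac{1+o(1)}2\Bigl(\sqrt{\frac\theta K}+\frac1{K\theta}\Bigr).
\end{align*}
For the last step, the error is $O((K\theta)^{-3/2})$ if $\theta\le1/2$, and $O(K^{-1/2}\kappa^{-1})$ otherwise. Hence $A_1\ge c\varpi$.

\textit{(c) $\mu(1-\theta)\to\lambda'\in[0,\infty)$.} Absorbing the factor $1-q$ into the binomial probabilities gives $A_1=(1-\theta)E'[r_X\ell]$, where under $E'$ the variable $X$ is binomial with size $K-1$. Under this law, $r_X/\sqrt\mu$ is bounded and tends to $1$ in probability, and $\ell$ is bounded below. Also, $K-X$ converges in law to $1+Y$, where $Y$ is Poisson with mean $\lambda'$. Fatou's lemma and Jensen's inequality give
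\[
\liminf\frac{A_1}{\sqrt\mu\,(1-\theta)}\ge E\log\frac{1+Y}{\lambda'}\ge-\log(1-e^{-\lambda'})>0,
\]
with value $+\infty$ if $\lambda'=0$. Since $\varpi\le C(1-\theta)$, this completes the proof.
\end{proof}

The last lemma changes the first-stage weights. It uses the estimator $\delta^\circ$ of Theorem \ref{th:dom} to pay for any small losses.

\begin{lemma}\label{lem:weight}
Fix $B$, $\beta_0>0$, $\eta\in(0,1/4)$ and a probability vector $\sigma=(\sigma_1,\ldots,\sigma_I)$. Let $n^*\ge\beta_0n$ and $q_0=\frac12\min_B\up$. Let $f=f_n$ be a smooth nowhere vanishing function on $(0,1)^I$, with $f(t)=O(1/n)$ uniformly for $\ut\ge1/n$. Suppose that the first and second derivatives of $\log|f|$ in the variables $\log t_i$ are uniformly $O(\log n)$ and $O(\log^2n)$, respectively. Put
\[
\chi(t,p)=\prod_i\Bigl\{1+\Bigl(\frac{n^{4\eta-1}}{t_i}\Bigr)^{10/\eta}\Bigr\}^{-1}\prod_{i,j}\Bigl\{1+\Bigl(\frac{q_0}{p_{ij}}\Bigr)^{\log n}\Bigr\}^{-1},\qquad F=f\chi .
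\]
With $V=m_f-\sigma$, and with $F$ and $\partial_iF=\partial F/\partial t_i$ evaluated at $(m_f,p)$, define
\begin{equation}\label{mainterm}
\mathcal M(m)=-\frac1N\sum_iV_i\,\partial_iF-\frac FN\Bigl\{I-1+\sum_i\frac{(bs_i-1)V_i}{2m_{i\cdot}}\Bigr\}-\frac{F^2}2\sum_i\frac{V_i^2}{m_{i\cdot}}.
\end{equation}
There is a constant $q_2\in(0,q_0]$ such that, for large $n$, some estimator $\delta^f$ has the following properties.
\begin{enumerate}
\item[(i)] Uniformly on $\mathcal R\triangleq\{m:\um\ge n^{2\eta-1},\ \up\ge q_2\}$,
\begin{equation}\label{expansion}
G_0(\delta^f,m)=\mathcal M(m)+O\bigl(|F|(n\um)^{-3/2}\log^5n\bigr)+O(n^{-9}).
\end{equation}
\item[(ii)] Suppose that
\begin{equation}\label{afford}
G_0(\delta^f,m)\ge-Cn^{-1-\eta/2}(n\um)^{-3/2}\qquad\text{on }\mathcal R .
\end{equation}
Put $w=1/\log n$. Then, for large $n$, the estimator $\delta=w\delta^\circ+(1-w)\delta^f$ is safe, and $G_0(\delta,m)\ge(1-w)G_0(\delta^f,m)$ for all $m$.
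\end{enumerate}
\end{lemma}

\begin{proof}
Put $q_1=e^{-10}q_0$, and choose $q_2\le q_0$ with $q_2^{q_1/2}\le1/4$. Let $\mathcal A$ be the event that $\mathcal E$ holds, $\ut\ge n^{3\eta-1}$, and all $\widehat p_{ij}\ge q_1$. On $\mathcal A$ set
\[
\delta^f_{ij}=(t_i+U_i)\widehat p_{ij},\qquad U=F(t,\widehat p)(t-\sigma),
\]
and elsewhere set $\delta^f=\widehat m^p$. This is a probability vector for large $n$. Note that every loss lies between $0$ and $\log\{1/(\um\,\up)\}$.

(i) By \eqref{chain} and \eqref{three}, the reduction in loss on $\mathcal A$ is
\begin{equation}\label{reduction}
-\sum_iU_i\log\frac{t_i}{m_{i\cdot}}-\sum_iU_iD[\widehat p_i:p_i]-D[t+U:t].
\end{equation}
Put $y_i=t_i/m_{i\cdot}-1$, $y_{ij}=\widehat p_{ij}/p_{ij}-1$ and $\rho=(n\um)^{-1/2}\log n$. Consider the event that $\mathcal E$ holds and that all $|y_i|$, $|y_{ij}|$ and $|X_{i\cdot}/(nm_{i\cdot})-1|$ are at most $\rho$. By \eqref{chernoff}, its complement has probability smaller than any power of $1/n$, uniformly on $\mathcal R$. We may therefore restrict expectations to this event. If $\mathcal A$ fails on it, then $\chi(t,\widehat p)\le n^{-10}$. So using \eqref{reduction} throughout the event costs only $O(n^{-9})$.

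On this event,
\begin{gather*}
F(t,\widehat p)=F+\sum_lm_{l\cdot}y_l\,\partial_lF+\sum_{l,j}p_{lj}y_{lj}\frac{\partial F}{\partial p_{lj}}+O(|F|\rho^2\log^2n),\\
\sum_i(t_i-\sigma_i)\log\frac{t_i}{m_{i\cdot}}=\sum_i\bigl\{V_iy_i+(m_{i\cdot}-V_i/2)y_i^2\bigr\}+O(\rho^3),\\
D[\widehat p_i:p_i]=\frac12\sum_jp_{ij}y_{ij}^2+O(\rho^3).
\end{gather*}
Up to errors smaller than any power of $1/n$, the required moments are
\begin{gather*}
Ey_i=0,\qquad Ey_iy_l=\frac1N\Bigl(\frac{1\{i=l\}}{m_{i\cdot}}-1\Bigr),\qquad Ey_iy_{lj}=0,\\
E\sum_jp_{ij}y_{ij}^2=\frac{s_i}{nm_{i\cdot}}+O(\rho^3).
\end{gather*}
Recall that $\sum V_i=0$ and $F=O(1/n)$. Up to $O(|F|\rho^3\log^2n)+O(n^{-9})$, the three quantities subtracted in \eqref{reduction} have means
\[
\frac1N\sum_iV_i\,\partial_iF+\frac FN\Bigl(I-1-\sum_i\frac{V_i}{2m_{i\cdot}}\Bigr),\qquad\frac F{2n}\sum_i\frac{s_iV_i}{m_{i\cdot}},\qquad\frac{F^2}2\sum_i\frac{V_i^2}{m_{i\cdot}}.
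\]
This proves \eqref{expansion}.

(ii) The loss is convex in the estimate, so $G_0(\delta,m)\ge wG_0(\delta^\circ,m)+(1-w)G_0(\delta^f,m)$. It remains to show that the right-hand side is nonnegative. On $\mathcal R$, \eqref{base} and \eqref{chernoff} give $G_0(\delta^\circ,m)\ge cn^{-1}(n\um)^{-3/2}$, and this suffices by \eqref{afford}.

Now let $m\notin\mathcal R$, and put $P_0=P_m(\ut\ge n^{\eta-1})$. We bound $P_m(\mathcal A)$ by a product of two factors.

The first factor is $P_m(\ut\ge n^{3\eta-1})$. If $\um\ge n^{2\eta-1}$, it is trivially at most $n\um P_0$. Otherwise, take a value of $T$ with $\ut\ge n^{3\eta-1}$, and move a fixed number of units from the least probable coarse category to the most probable one. This map is injective, and its image lies in $\{\ut\ge n^{\eta-1}\}$. Each move multiplies the multinomial probability by at least $n^{3\eta-1}/(2I\um)\ge n^\eta/(2I)$. With sufficiently many moves, the first factor is therefore at most $n^{-20}\um P_0$.

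The second factor is the conditional probability that all $\widehat p_{ij}\ge q_1$, given values of $T$ and $(X_{i\cdot})$ compatible with $\mathcal A$. If $\up\ge q_2$, it is trivially at most $\up^2/q_2^2$. Otherwise, let $p_{ij}=\up$ and $k=X_{i\cdot}\ge n^\eta$. The factor is then at most $2^k\up^{\,q_1k}\le2^{-k}\up^{\,q_1k/2}\le n^{-20}\up^2$.

At least one of the two stronger bounds applies, so $P_m(\mathcal A)\le n^{-10}\um\,\up^2P_0$. By the bound on the loss, $G_0(\delta^f,m)\ge-n^{-10}\up P_0$. On the other hand, \eqref{base} gives $G_0(\delta^\circ,m)\ge cn^{-5/2}\up P_0$. Hence $\delta$ is safe for large $n$.
\end{proof}

\end{document}
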